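# When Do Characteristic Kernels Separate Distributions? Translation-Invariant Kernels, Dimension Lower Bounds and Nuclear Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simon-Gabriel and Schölkopf showed that a smooth, real, translation-invariant kernel on $\mathbb R^d$ which separates probability measures also separates integrable Schwartz-distributions. We determine how far this principle extends.

First, we quantify it. For such kernels, passing from uniform approximation of a polynomial of fixed degree on a ball to approximation with $m$ derivatives on a smaller ball costs a factor of order $d^{m/2}$, and some kernels attain this order. Second, on a separable Fréchet space with a continuous norm, the principle holds if and only if the space is nuclear. On all other such spaces, including every infinite-dimensional separable Banach space, it fails for a compactly supported distribution of order one. Third, on an infinite-dimensional separable Hilbert space it fails even for a kernel that metrizes weak convergence. For finitely supported distributions on that space, it holds up to order two and fails at order three.

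**Keywords:** kernel mean embedding, characteristic kernel, Schwartz-distributions, nuclear space, lower bound

## 1. Introduction

A kernel mean embedding (KME) represents a probability measure by a function in a reproducing kernel Hilbert space (RKHS) $\mathcal H_k$. The kernel is *characteristic* if this map is injective, so that the maximum mean discrepancy (MMD) is a metric. Several methods embed derivatives of measures as well. Kernel Stein discrepancies do so (Barp et al., 2024), and so does the information metric of minimum-MMD estimation (Briol et al., 2019). They need injectivity on distributions.

On $\mathbb R^d$, translation invariance supplies it. Theorem 17 of Simon-Gabriel and Schölkopf (2018) shows, for a translation-invariant kernel $k\in\mathscr C^{(m,m)}$, that

$$k\text{ is characteristic}\quad\Longrightarrow\quad k\text{ is characteristic to }\mathscr D^m_{L^1},\tag{Transfer}$$

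where $\mathscr D^m_{L^1}$ is the space of integrable distributions of order $m$. The dimension does not appear in this statement. One might therefore hope for a dimension-free quantitative version, and for an extension to functional data.

Our first result excludes the former. In dual form, (Transfer) turns approximation of values into approximation of derivatives. For polynomial targets of fixed degree and balls of fixed radii, the worst-case loss has exact order $d^{m/2}$ (Theorem 4). The lower bound applies to all functions of the RKHS, whatever their norm.

Our second and main result settles the latter. Among separable Fréchet spaces with a continuous norm, (Transfer) holds on the nuclear ones and on no others (Theorem 5). It thus extends to data in $\mathscr C^\infty[0,1]$, but not to data in $L^2[0,1]$ or $\mathscr C[0,1]$. The failure already occurs at order one and with compact support.

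Our third result concerns infinite-dimensional separable Hilbert spaces. There, the failure persists for a kernel that metrizes weak convergence (Theorem 10). For finitely supported distributions, it starts exactly at order three (Proposition 9).

| Input space | Distributions | (Transfer) | Proof |
|---|---|---|---|
| Nuclear | integrable, any order | holds | Thm. 5 |
| Not nuclear | compact support, order 1 | fails | Thm. 5 |
| Not nuclear | support $\{0\}$, order 3 | fails | Thm. 5 |
| Hilbert | finite support, order $\le2$ | holds | Prop. 9 |

Table 1: Validity of (Transfer) on separable Fréchet spaces with a continuous norm.

Section 2 defines embeddings of distributions in this generality. Sections 3 to 5 present the three results in turn, and Section 6 discusses earlier work. Two technical proofs are deferred to Appendix A, and Appendix B states the classical theorems that we use.

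### 1.1. Definitions and Notations

Throughout, $\mathcal X\neq\{0\}$ is a separable real Fréchet space that admits a continuous norm. Its topology is then given by an increasing sequence of norms, and $\mathcal X'$ denotes its dual. Kernels are real-valued, continuous and positive definite, while functions and measures may be complex. A kernel is *translation-invariant* if $k(x,y)$ depends only on $x-y$. In that case, translations act unitarily and strongly continuously on $\mathcal H_k$.

We write $\partial_u$ for the derivative in direction $u$. The space $\mathscr C^m_b$ consists of the bounded continuous functions $f$ whose derivatives $\partial_{u_1}\cdots\partial_{u_j}f(x)$, $1\le j\le m$, exist, are jointly continuous in $(x,u_1,\dots,u_j)$, and are bounded by $p(u_1)\cdots p(u_j)$ for some continuous norm $p$. These derivatives are symmetric and multilinear in the directions. A kernel is *$m$-smooth* if $\mathcal H_k\subset\mathscr C^m_b$, and *smooth* if this holds for all $m$. On $\mathbb R^d$, every translation-invariant $k\in\mathscr C^{(m,m)}$ is $m$-smooth.

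On $\mathbb R^d$, $|z|$ is the Euclidean norm, $B_R$ the closed centered ball of radius $R$, and $(\mathbf e_i)$ the canonical basis. We abbreviate "if and only if" to "iff".

## 2. Kernel Mean Embeddings of Distributions on Fréchet Spaces

On $\mathbb R^d$, integrable distributions are finite sums of derivatives of finite measures (Simon-Gabriel and Schölkopf, 2018, Lemma 15, due to Schwartz). This description makes sense on $\mathcal X$.

**Definition 1 (Distributions)** *The space $\mathscr D^m_{L^1}$ consists of the linear forms on $\mathscr C^m_b$ that can be written*

$$D(f)=\sum_{j=0}^m\int_{S\times K^j}\partial_{u_1}\cdots\partial_{u_j}f(x)\,\mathrm d\mu_j(x,u_1,\dots,u_j),\tag{1}$$

*with $S\subset\mathcal X$ closed, $K\subset\mathcal X$ compact and $\mu_j$ finite Borel measures. We say that $D$ has order $m$ and is supported in $S$. Those $D$ for which $S$ can be taken compact form the space $\mathscr E^m$. For $\xi\in\mathcal X'$, we put $\hat D(\xi):=D(e^{i\xi})$.*

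**Lemma 2** *If $k$ is $m$-smooth and $K$ is compact, then there is a $C$ such that $|\partial_{u_1}\cdots\partial_{u_j}f(x)|\le C\|f\|_k$ for all $f\in\mathcal H_k$, $j\le m$, $x\in\mathcal X$ and $u_i\in K$.*

**Proof** Each of these linear forms is an iterated pointwise limit of difference quotients, so it is continuous on $\mathcal H_k$ by the Banach-Steinhaus theorem. The family is pointwise bounded, hence uniformly bounded. ■

Every $D\in\mathscr D^m_{L^1}$ therefore has a KME, whose norm is $\|D\|_k:=\sup_{\|f\|_k\le1}|D(f)|$. The kernel is *characteristic to* a vector space of distributions if $\|D\|_k=0$ implies $D=0$ on that space.

Requiring a continuous norm only removes vacuous cases. If $k$ is 1-smooth, translation-invariant and characteristic, then $u\mapsto\sup_{\|f\|_k\le1}|\partial_uf(0)|$ is a lower semicontinuous norm. It is continuous because Fréchet spaces are barreled.

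Our examples come from the following construction.

**Lemma 3** *Let $x\mapsto\xi(x)$ be a linear map from $\mathcal X$ to symmetric real random variables. Suppose that $\|\xi(x)\|_{L^r}\le C_r\,p(x)$ for all $r<\infty$ and some continuous norm $p$. Then $k(x,y):=\mathbb E\,e^{i\xi(x-y)}$ is a smooth translation-invariant kernel, and*

$$\mathcal H_k=\{x\mapsto\mathbb E[h\,e^{i\xi(x)}]:h\in L^2\}.$$

*If $\xi$ is a random element of $\mathcal X'$, and either $\xi$ is discrete or $\mathcal X=\mathbb R^d$, then $\|D\|_k^2=\mathbb E|\hat D(\xi)|^2$ for all $D\in\mathscr D^m_{L^1}$.*

**Proof** The map $x\mapsto e^{i\xi(x)}\in L^2$ is a feature map of $k$. This gives the description of $\mathcal H_k$, whose unit ball is the image of that of $L^2$. By Hölder's inequality, the derivatives of $\mathbb E[he^{i\xi(x)}]$ are $i^j\,\mathbb E[h\,\xi(u_1)\cdots\xi(u_j)e^{i\xi(x)}]$, and they are continuous and bounded as required. In the last case, Fubini's theorem gives $D(\mathbb E[he^{i\xi}])=\mathbb E[h\hat D(\xi)]$. ■

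## 3. From $c$- to $c^m$-Universality: The Cost of Dimension

Let $\mathcal X=\mathbb R^d$ and $m\ge1$. We compare the two approximation errors

$$\varepsilon_0(f):=\inf_{g\in\mathcal H_k}\sup_{B_2}|f-g|,\qquad\varepsilon_m(f):=\inf_{g\in\mathcal H_k}\max_{|\alpha|\le m}\sup_{B_1}|\partial^\alpha(f-g)|.$$

**Theorem 4** *The following hold with positive constants that do not depend on $d$.*

*(i) For every $m$-smooth translation-invariant kernel and every polynomial $f$ of degree at most $N$, $\varepsilon_m(f)\le C_{m,N}\,d^{m/2}\,\varepsilon_0(f)$.*

*(ii) For every $d\ge2m+1$, there is a smooth translation-invariant kernel for which $f(z)=z_1$ satisfies $\varepsilon_m(f)\ge c_m$ and $\varepsilon_0(f)\le C_m\,d^{-m/2}$.*

Polynomials are dense in $\mathscr C^m(B_1)$, so (i) quantifies the passage from density in $\mathscr C$ to density in $\mathscr C^m$. Part (ii) shows that the exponent is optimal, even for a linear target.

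**Proof** (i) Let $G$ be $d^{-1/2}$ times a vector of independent coordinates with a fixed smooth density supported in $[-1,1]$. Then $|G|\le1$, and the derivatives of order at most $m$ of the density of $G$ have $L^1$-norm at most $C_md^{m/2}$. Put

$$Ug(z):=\sum_{l=1}^{N+1}(-1)^{l-1}\binom{N+1}{l}\,\mathbb E\,g\Big(z+\frac{lG}{N+1}\Big).$$

The operator $U$ maps $\mathcal H_k$ to itself. It fixes $f$, because differences of order $N+1$ annihilate $f$. Hence $f-Ug=U(f-g)$, and differentiating the density gives the bound.

(ii) Let $n:=\lfloor(d-1)/(2m)\rfloor\ge d/(4m)$. Write $z=(t,w)$ with $t=z_1$, and select disjoint groups $x^1,y^1,\dots,x^m,y^m$ of $n$ coordinates of $w$. Let $\Delta_{l,j}$ be the central difference quotient with step $\delta:=1/(3m)$ in the variable $y^l_j$. Its symbol at frequency $\eta$ is $i\sin(\delta\eta)/\delta$. With $r_1:=2$ and $r_l:=3$ for $l\ge2$, define

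$$L_l:=\frac1n\sum_{j=1}^n\partial_{x^l_j}\Delta_{l,j}^{r_l},\qquad L:=L_1\cdots L_m,\qquad D(g):=\partial_tg(0)-Lg(0).$$

By the choice of the $r_l$, we have $Le^{i\langle\zeta,w\rangle}=iS(\zeta)e^{i\langle\zeta,w\rangle}$, where $S$ is entire and, on $\mathbb R^{d-1}$, real, odd and of polynomial growth. Let $k$ be the kernel of Lemma 3 for $\xi=(S(\Gamma),\Gamma)$, where $\Gamma$ is standard Gaussian in $\mathbb R^{d-1}$.

Since $\hat D(\tau,\zeta)=i(\tau-S(\zeta))$, $D$ vanishes on $\mathcal H_k$. But $D(f)=1$, and $D$ combines partial derivatives of order at most $m$ at points of $B_1$, with total weight at most $1+\delta^{-3m}$. Thus $\varepsilon_m(f)\ge(1+\delta^{-3m})^{-1}$.

We now bound $\varepsilon_0(f)$. Put $E_\zeta(t,w):=e^{itS(\zeta)+i\langle\zeta,w\rangle}$. The RKHS contains $\int a(\zeta)E_\zeta\,\mathrm d\zeta$ for every $a\in\mathscr C^\infty_c$. So its closure in $\mathscr C(B_2)$ contains all $\zeta$-derivatives of $E_\zeta$ at $0$. For every polynomial $Q(w)$, it therefore contains

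$$Q(-i\partial_\zeta)E_\zeta\big|_{\zeta=0}=\sum_{j\ge0}\frac{t^j}{j!}L^jQ.\tag{2}$$

Given a polynomial vector field $A$ on $\mathbb R^n$, take

$$Q:=\prod_{l=1}^mh_l,\qquad h_l:=\sum_{j=1}^nA_j(x^l)\frac{(y^l_j)^{r_l}}{r_l!}.$$

Then $L_lh_l=\operatorname{div}A(x^l)/n$ and $L_l^2h_l=0$. So (2) equals $Q+t\prod_l(\operatorname{div}A(x^l)/n)$. Moreover, $|h_l|\le2\max_j|A_j(x^l)|$ on $B_2$.

It remains to find a field with divergence $n$ and small components. For $\phi$ smooth and supported in $B_3\subset\mathbb R^n$, Hölder's inequality and (B1) give

$$n\int|\phi|\le\tfrac12\operatorname{vol}(B_3)^{1/n}\sum_j\|\partial_j\phi\|_1\le\frac7{\sqrt n}\sum_j\|\partial_j\phi\|_1.$$

Extend the form $\nabla\phi\mapsto-n\int\phi$ to $(L^1)^n$ by the Hahn-Banach theorem. This yields a field with $|A_j|\le7/\sqrt n$ and $\operatorname{div}A=n$ weakly inside $B_3$. Mollify it, and approximate the result by polynomials in $\mathscr C^1(B_2)$. In the limit we get $\varepsilon_0(f)\le(14/\sqrt n)^m$. ■

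## 4. When Is a Characteristic Kernel Characteristic to Distributions?

Theorem 4 suggests that (Transfer) can only survive in infinite dimension if the space compensates for polynomial losses. Nuclear spaces, recalled in (B2), do exactly that.

**Theorem 5 (Transfer Characterizes Nuclearity)** *Let $\mathcal X$ be a separable Fréchet space with a continuous norm. The following are equivalent.*

*(i) $\mathcal X$ is nuclear.*

*(ii) For every $m$, every $m$-smooth, translation-invariant, characteristic kernel is characteristic to $\mathscr D^m_{L^1}$.*

*(iii) Every smooth, translation-invariant, characteristic kernel is characteristic to $\mathscr E^1$.*

*(iv) Every smooth, translation-invariant, characteristic kernel is characteristic to the distributions of order $3$ supported in $\{0\}$.*

Clearly (ii) implies (iii) and (iv). Section 4.1 shows that (i) implies (ii). Section 4.2 shows that (iii) and (iv) both fail when (i) does.

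### 4.1. Nuclear Spaces

The idea is to turn a distribution into a measure by adding noise.

**Lemma 6** *Let $k$ be $m$-smooth, translation-invariant and characteristic, and let $D\in\mathscr D^m_{L^1}$ satisfy $\|D\|_k=0$. Suppose that there is a random vector $G$ in $\mathcal X$ such that, for each $s>0$, the form $\sigma_s(f):=\mathbb E\,D(f(\cdot+sG))$ is given by a finite measure. Then $D=0$.*

**Proof** We first show that a finite measure $\sigma$ which vanishes on $\mathcal H_k$ is zero. As $k$ is real, we may assume that $\sigma$ is real. The difference between $\sigma$ and any of its translates vanishes on $\mathcal H_k$ and has mass zero. It is a multiple of a difference of probability measures, so it is zero. Thus $|\sigma|$ is finite and translation-invariant. Every compact set has infinitely many disjoint translates, so $\sigma=0$ by inner regularity.

Each $\sigma_s$ vanishes on $\mathcal H_k$, and is therefore zero. By dominated convergence, $D(f)=\lim_{s\to0}\sigma_s(f)=0$ for all $f\in\mathscr C^m_b$. ■

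**Proof** [of (i)$\Rightarrow$(ii) in Theorem 5] Let $D$ be as in (1), with $\|D\|_k=0$, and let $(p_r)$ be Hilbertian norms as in (B2). Choose $c_r>0$ such that $\|u\|_H^2:=\sum_rc_rp_r(u)^2\le1$ on $K$. The vectors with $\|u\|_H<\infty$ form a separable Hilbert space $H$. An orthonormal basis $(a_l)$ of $H$ satisfies $\sum_lp_r(a_l)^2<\infty$ for every $r$.

With independent standard Gaussians $\gamma_{i,l}$, put

$$G_i:=\sum_l\gamma_{i,l}a_l,\qquad W_i(u):=\sum_l\gamma_{i,l}\langle u,a_l\rangle_H\qquad(1\le i\le m,\ u\in H).$$

The first series converges almost surely for every $p_r$, hence in $\mathcal X$. The second converges almost surely for each $u$, and its partial sums provide a jointly measurable version. For $f\in\mathscr C^1_b$, Gaussian integration by parts gives

$$\mathbb E\,\partial_uf(x+sG_i)=s^{-1}\,\mathbb E[f(x+sG_i)W_i(u)],$$

first for $u=a_l$, then for all $u\in H$ by linearity and continuity. Let $G:=G_1+\dots+G_m$. Using one summand for each derivative, we get

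$$\sigma_s(f)=\sum_{j=0}^ms^{-j}\int\mathbb E[f(x+sG)W_1(u_1)\cdots W_j(u_j)]\,\mathrm d\mu_j.$$

This is a finite measure, because $\mathbb E|W_1(u_1)\cdots W_j(u_j)|\le1$ on $K^j$. Lemma 6 concludes. ■

### 4.2. Non-Nuclear Spaces

We will construct $D\ne0$ such that no nonzero finite measure has a Fourier transform vanishing on all zeros of $\hat D$. The approximants of Theorem 4 are of no use here: they are unbounded, so we cannot integrate them against arbitrary finite measures. We need bounded ones.

Let $n:=\lfloor(d-1)/2\rfloor$ and write $z=(t,x,y)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$, ignoring the last coordinate of $\mathbb R^d$ if $d$ is even. The measure

$$\nu:=\tfrac14(\delta_0+\delta_{\pi/2}+\delta_{-\pi/2})-\tfrac38(\delta_\pi+\delta_{-\pi})$$

has a real, even Fourier transform, with $\hat\nu(0)=0$, $\hat\nu(1)=1$ and $\hat\nu(2)=-1$. Our building blocks, of orders $m=1$ and $m=3$, are

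$$T^1_d(f):=\partial_tf(0)-\frac1n\sum_{j=1}^n\int\partial_{x_j}f(0,0,s\mathbf e_j)\,\mathrm d\nu(s),\qquad T^3_d(f):=-\frac1d\sum_{j=1}^d\partial_{z_j}^3f(0).$$

Their Fourier transforms are $iF^m_d$, with the real odd functions

$$F^1_d(\tau,\xi,\eta)=\tau-\frac1n\sum_j\xi_j\hat\nu(\eta_j),\qquad F^3_d(\zeta)=\frac1d\sum_j\zeta_j^3.$$

The next lemma says that, in high dimension, the frequencies in a single level set of $F^m_d$ suffice to imitate the constant function. It is proven in Appendix A.1.

**Lemma 7** *There is a $d_0$ such that, for $d\ge d_0$, $m\in\{1,3\}$ and $\omega\in[-1,1]$, some continuous $g:\mathbb R^d\to\mathbb C$ has the following properties.*

*(i) $|g|\le1$ and $|g(z)-1|\le6d^{-1/8}|z|$ for all $z$.*

*(ii) $g$ is the pointwise limit of a uniformly bounded sequence of trigonometric polynomials with frequencies in $\{F^m_d=\omega\}$.*

This polynomial gain is enough to place infinitely many blocks in any non-nuclear space, by the following lemma (proof in Appendix A.2).

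**Lemma 8** *If $\mathcal X$ is not nuclear, then it has a continuous norm $p$ with the following property. For every continuous norm $q$, every subspace $Z$ of finite codimension and every $\epsilon>0$, there are $d\ge d_0$ and a linear map $J:\mathbb R^d\to Z$ such that*

$$q(J\mathbf e_i)\le\epsilon\ \text{ for all }i,\qquad d^{-1/8}|z|\le\epsilon\,p(Jz)\ \text{ for all }z.$$

**Proof** [of Theorem 5, concluded] Suppose that $\mathcal X$ is not nuclear and fix $m\in\{1,3\}$. Let $p$ be given by Lemma 8, let $Y$ be the completion of $(\mathcal X,p)$, and let $q_1\le q_2\le\cdots$ be norms defining the topology of $\mathcal X$.

*(a) The blocks.* Start with $Z_1:=\mathcal X$. Given $Z_b$, apply Lemma 8 with $q_b$ and $\epsilon=4^{-b}$. We get $J_b:\mathbb R^{d_b}\to Z_b$, with range $V_b$. Choose finitely many functionals of $p$-norm one whose maximal modulus is at least $p/2$ on $V_1+\dots+V_b$. Let $Z_{b+1}$ be the intersection of $Z_b$ with their kernels. Then

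$$p(v)\le2p(v+v')\qquad\text{for }v\in V_1+\dots+V_b,\ v'\in Z_{b+1}.$$

So the partial-sum projections have norm at most $2$ on the closed span $Y_0\subset Y$ of the $V_b$. Every $x\in Y_0$ thus has a unique expansion $x=\sum_bJ_b\rho_b(x)$, where the maps $\rho_b:Y_0\to\mathbb R^{d_b}$ are linear and $p(J_b\rho_b(x))\le4p(x)$. Therefore

$$d_b^{-1/8}|\rho_b(x)|\le4^{1-b}p(x).\tag{3}$$

*(b) The distribution.* Put

$$D(f):=\sum_{b\ge1}b\,T^m_{d_b}(f\circ J_b).$$

The $b$-th term is a finite combination, of total weight at most $5b/2$, of $m$-th derivatives in directions $J_b\mathbf e_i$ at points $sJ_b\mathbf e_j$ with $|s|\le\pi$. Multiply the directions by $2^b$ and the weights by $2^{-mb}$. The weights become summable, while the directions and the points still tend to $0$ in $\mathcal X$. Hence $D\in\mathscr E^m$. For $m=3$, it is supported in $\{0\}$.

Let $\zeta=(\zeta_b)$ be a sequence with $\zeta_b\in\mathbb R^{d_b}$ and finitely many nonzero terms. Set

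$$\xi_\zeta:=\sum_b\langle\zeta_b,\rho_b(\cdot)\rangle\in Y_0',\qquad F(\zeta):=\sum_bb\,F^m_{d_b}(\zeta_b).$$

Every extension $\xi\in Y'$ of $\xi_\zeta$ satisfies $\hat D(\xi)=iF(\zeta)$. In particular, $D\ne0$.

*(c) Measures on $Y_0$.* Let $\sigma$ be a finite measure on $Y_0$ such that $\hat\sigma(\xi_\zeta)=0$ whenever $F(\zeta)=0$. We claim that $\sigma=0$.

Fix any $\zeta$. Let $b\ge|F(\zeta)|$ be so large that $\zeta_b=0$, and let $g_b$ be given by Lemma 7 in dimension $d_b$ with $\omega=-F(\zeta)/b$. Then $e^{i\xi_\zeta}\,(g_b\circ\rho_b)$ is a bounded pointwise limit of combinations of functions $e^{i\xi_{\zeta'}}$ with $F(\zeta')=0$. Its integral against $\sigma$ is therefore zero. By (3),

$$|g_b(\rho_b(x))-1|\le6\cdot4^{1-b}p(x)\longrightarrow0.$$

As $|g_b|\le1$, dominated convergence gives $\hat\sigma(\xi_\zeta)=0$. Hence the images of $\sigma$ under all partial-sum projections vanish, and so does $\sigma$.

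*(d) Measures on $Y$.* Put $\mathcal Z:=\{\xi\in Y':\hat D(\xi)=0\}$, and let $\sigma$ be a finite measure on $Y$ with $\hat\sigma=0$ on $\mathcal Z$. We claim again that $\sigma=0$.

Let $x\mapsto\dot x$ be the quotient map onto $Y/Y_0$. By (B3), it has a continuous right inverse $\lambda$. Put $R(x):=x-\lambda(\dot x)\in Y_0$. If $\xi\in\mathcal Z$, then $\xi+Y_0^\perp\subset\mathcal Z$. So the image of $e^{i\xi}\sigma$ in $Y/Y_0$ has zero Fourier transform, and vanishes. Integrating $h\,e^{-i\xi\circ\lambda}$ against it, for any bounded Borel function $h$, gives

$$\int e^{i\xi(R(x))}h(\dot x)\,\mathrm d\sigma(x)=0\qquad(\xi\in\mathcal Z).$$

By (c) and the Hahn-Banach theorem, the image of $h(\dot x)\sigma$ under $R$ is zero. Since $x\mapsto(R(x),\dot x)$ is a homeomorphism onto $Y_0\times Y/Y_0$, we get $\sigma=0$.

*(e) The kernel.* The balls of $Y'$ are compact and metrizable for the weak-$*$ topology. So $\mathcal Z$ contains a sequence $(\xi_l)$ that is weak-$*$ dense in its intersection with each ball of integer radius. Draw $l$ with probability proportional to $2^{-l}e^{-\|\xi_l\|}$, and put $\xi:=\pm\xi_l$ with an independent fair sign. Lemma 3 gives a smooth translation-invariant kernel $k$ on $\mathcal X$. As $\mathcal Z$ is symmetric, $\|D\|_k=0$.

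Finally, let $\sigma$ be a finite measure on $\mathcal X$ with $\|\sigma\|_k=0$. Then $\hat\sigma$ vanishes at every $\xi_l$, hence on $\mathcal Z$ by dominated convergence. By (d), the image of $\sigma$ in $Y$ is zero. The inclusion $\mathcal X\to Y$ is continuous and injective, so $\sigma$ vanishes on all compact sets, and $\sigma=0$. Thus $k$ is characteristic but annihilates $D\ne0$. This contradicts (iii) for $m=1$ and (iv) for $m=3$. ■

## 5. Hilbert Spaces and the Topology Induced by $k$

In this section, $\mathcal X$ is an infinite-dimensional separable Hilbert space. Our first-order example has infinite support, and our example with finite support has order three. Neither feature can be removed.

**Proposition 9** *For $m\le2$, every $m$-smooth, translation-invariant, characteristic kernel on $\mathcal X$ is characteristic to the finitely supported distributions of order $m$.*

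**Proof** By polarization and Jordan decomposition, such a distribution is a finite linear combination of terms $f(x)$, $\partial_uf(x)$ and $\int\partial_u^2f(x)\,\mathrm d\mu(u)$, with $\mu$ positive, finite and compactly supported. Diagonalizing the trace-class operator $\int u\otimes u\,\mathrm d\mu$ turns the last term into $\sum_l\partial^2_{a_l}f(x)$, where $\sum_l\|a_l\|^2<\infty$.

Let $\tau$ be standard exponential, let the $\gamma_l$ be standard Gaussians, all independent, and put $G':=\sqrt{2\tau}\sum_l\gamma_la_l$. Then

$$\begin{aligned}s\,\mathbb E\,\partial_uf(x+s\tau u)&=\mathbb Ef(x+s\tau u)-f(x),\\ s^2\,\mathbb E\sum_l\partial^2_{a_l}f(x+sG')&=\mathbb Ef(x+sG')-f(x).\end{aligned}$$

Both identities follow from integration by parts in $\tau$. The second also uses the heat equation, for finitely many $a_l$, followed by dominated convergence. Both right-hand sides are finite measures applied to $f$. So Lemma 6 applies when $G$ is a sum of independent vectors of these two types, one for each derivative term. ■

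One may hope to recover (Transfer) by asking that the MMD metrize the weak convergence of probability measures. Even this is not enough.

**Theorem 10** *There are a smooth translation-invariant kernel $k$ on $\mathcal X$ that metrizes weak convergence and a nonzero $D\in\mathscr E^1$ with $\|D\|_k=0$. The same holds with a finitely supported $D$ of order $3$.*

**Proof** Let $k_0$ and $D_0$ be the kernel and the distribution of Section 4.2. Take orthonormal vectors $a_1,a_2$, and let $\Pi_j$ be the orthogonal projection onto $a_j^\perp$. Define

$$\kappa(x,y):=\sum_{l\ge1}2^{-l}e^{-l\|x-y\|^2},\qquad k(x,y):=k_0(x,y)+\sum_{j=1}^2\kappa(\Pi_jx,\Pi_jy).$$

Lemma 3 applies to $\kappa$, with an isonormal Gaussian process multiplied by $\sqrt{2l}$ for an independent geometric $l$. The RKHS of a sum of kernels is the sum of their RKHSs, so $k$ is smooth. Put

$$D(f):=D_0\big(f(\cdot+a_1+a_2)-f(\cdot+a_1)-f(\cdot+a_2)+f\big).$$

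This distribution annihilates $\mathcal H_{k_0}$ and all functions that factor through $\Pi_1$ or $\Pi_2$. So $\|D\|_k=0$. Its Fourier transform is $\hat D_0(\xi)\prod_j(e^{i\xi(a_j)}-1)$. The first factor is continuous and not identically zero, and the zeros of the product have empty interior. Hence $D\ne0$.

As $k$ is bounded and continuous, weak convergence implies convergence in MMD. Conversely, let $\|P_n-P\|_k\to0$. For $j=1,2$, the images of $P_n$ under $\Pi_j$ then converge to that of $P$ on all functions $e^{-l\|\cdot-a\|^2}\in\mathcal H_\kappa$, where $l\ge1$ and $a\in\mathcal X$. Together with the constants, these functions span an algebra that satisfies (B5). So both sequences of images converge weakly, and are tight. Since $x=\Pi_1x+\langle\Pi_2x,a_1\rangle a_1$, the sequence $(P_n)$ is tight. Each of its weak limit points $Q$ satisfies $\|Q-P\|_{k_0}=0$, so $Q=P$. ■

For parametric models, this means that the MMD can have the correct topology and yet miss a first-order change.

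**Corollary 11** *For the first kernel of Theorem 10, there are random vectors $X,V$ with values in a compact set such that the laws $P_\theta$ of $X+\theta V$ satisfy $\|P_\theta-P_0\|_k=O(\theta^2)$, although $\frac{\mathrm d}{\mathrm d\theta}\hat P_\theta(\xi)\big|_{\theta=0}\ne0$ for some $\xi\in\mathcal X'$.*

**Proof** The distribution $D$ is a summable real combination of first derivatives. After absorbing the signs into the directions and normalizing, it reads $D(f)=\mathbb E\,\partial_Vf(X)$. Thus $D(f)$ is the derivative of $P_\theta(f)$ at $0$, and $\hat D$ is not identically zero. For $f\in\mathcal H_k$ we have $D(f)=0$, so Taylor's formula and Lemma 2 give $|P_\theta(f)-P_0(f)|\le C\theta^2\|f\|_k$. ■

By Theorem 5, no smooth, translation-invariant, characteristic kernel on a nuclear space behaves in this way.

## 6. Conclusion

We close by placing the results in the literature and noting what they leave open.

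### 6.1. Related Literature

Sriperumbudur et al. (2010) characterized the continuous, translation-invariant characteristic kernels on $\mathbb R^d$ by the support of their spectral measure. Simon-Gabriel and Schölkopf (2018) deduced (Transfer) from this criterion, and Barp et al. (2024) used separation of first-order distributions to analyze Stein discrepancies on $\mathbb R^d$. The metrization theorem of the 2018 paper was corrected by Simon-Gabriel et al. (2023); we do not use it. Cribeiro-Ramallo et al. (2026) relate characteristic and universal kernels without assuming boundedness.

In infinite dimension, Wynne and Duncan (2022) and Ziegel et al. (2022) construct characteristic kernels. Wynne et al. (2022) prove separation for Stein discrepancies on Hilbert spaces under spectral assumptions on the kernel. We know of no earlier counterexample to (Transfer), nor of a lower bound like Theorem 4(ii).

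Several of our tools are classical. Theorem 4(i) and Lemma 6 are mollification arguments. A loss of $\sqrt d$ is familiar from randomized smoothing (Duchi et al., 2012), and Theorem 4(ii) shows that no other choice of approximant in the RKHS avoids it. Theorem 5 belongs with results of harmonic analysis that characterize nuclearity, such as the converse of Minlos' theorem (Muštari, 1973) and those in Banaszczyk (1991). Detecting non-nuclearity through volume ratios is an idea that we take from Banaszczyk. The net argument of Lemma 8 follows the volume-ratio method of Szarek (1978). Step (a) of Section 4.2 is Mazur's construction of basic sequences (Lindenstrauss and Tzafriri, 1977).

### 6.2. Future Work and Closing Remarks

For translation-invariant kernels, the passage from measures to distributions has a polynomial cost in the dimension. Among separable Fréchet spaces with a continuous norm, it remains valid exactly on the nuclear ones. For Banach-valued data, separation of derivatives must therefore be checked separately.

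Our kernels are built for the purpose, and we make no negative claim about standard ones such as the Gaussian kernel. We have not optimized the exponent $1/8$ of Lemma 7. We also leave open which Banach spaces satisfy Proposition 9 at order two.

## Appendix A. Proofs

### A.1. Proof of Lemma 7

**Proof** For $m=3$, let $M$ be the real cube root of $\omega d$ and put $g(z):=\frac1d\sum_je^{iMz_j}$. Each frequency satisfies $F^3_d(M\mathbf e_j)=\omega$, and $|g(z)-1|\le|M|d^{-1/2}|z|\le d^{-1/6}|z|$.

For $m=1$, put $\theta:=n^{-1/4}$ and choose $d_0$ so that $\theta\le1/24$. We construct a function with frequencies in $\{F^1_d=-\omega\}$, which suffices because $\omega\in[-1,1]$ is arbitrary. It will be a product of copies of a function of three real variables.

*(a) A sum of three waves.* Define

$$c(s):=\max(-\theta,\min(s,\theta)),\qquad\beta(s):=\int_0^{\min(|s|,1)}c(s')\,\mathrm ds'.$$

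Then $0\le\beta(s)\le\theta\min(|s|,1)$. Moreover, $\beta''\le1$ in the sense of distributions, since the kinks of $\beta$ at $\pm1$ are concave. For $t,x,y\in\mathbb R$, let

$$\begin{aligned}A_\pm&:=2\theta-\beta\pm\tfrac{i\omega}2c,\qquad A_0(x):=1-4\theta+2\beta(x)-2\theta\min(x^2,1),\\ \varphi(t,x,y)&:=A_0(x)+A_+(x+t)\cos y+A_-(x-t)\cos2y.\end{aligned}$$

Introduce the real quantities

$$\begin{aligned}u&:=\tfrac\omega2\big(c(x+t)-c(x-t)\big),\qquad v:=2-\cos y-\cos2y,\\ w&:=\beta(x+t)+\beta(x-t)-2\beta(x)+2\theta\min(x^2,1).\end{aligned}$$

Since $|A_\pm-2\theta|\le2\theta$, we have

$$\varphi=(1-w-2\theta v)+iu+\varrho\qquad\text{with }|\varrho|\le2\theta v.\tag{4}$$

*(b) We have $u^2\le w\le4\theta$.* The upper bound is immediate. For the lower bound, let $\ell$ be the length of $I:=[x-|t|,x+|t|]\cap[-\theta,\theta]$, so that $|u|\le\ell/2\le\theta$.

If $|x|+|t|\le1$, then

$$w\ge\int_I(|t|-|s-x|)\,\mathrm ds\ge\ell^2/4,$$

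because the integrand is at least the distance from $s$ to the nearer endpoint of $I$. If $|x|+|t|>1$, then one of $\beta(x\pm t)$ equals $\theta-\theta^2/2$. With $r:=\min(|x|,1)$, we get

$$w\ge\theta(1-2r+2r^2)-\theta^2/2\ge\theta(1-\theta)/2\ge\theta^2.$$

*(c) We have $|\varphi|\le1$.* As $0\le v\le4$, the number $a:=1-w-2\theta v$ is at least $1-12\theta\ge1/2$. By (4) and (b),

$$|\varphi|\le a+\frac{u^2}{2a}+2\theta v\le a+w+2\theta v=1.$$

*(d) Comparison with $e^{i\omega t}$.* We have $0\le w\le t^2+2\theta x^2$ and $v\le5y^2/2$. The difference $u-\omega t$ has modulus at most $|t|$, and it vanishes if $|x|+|t|\le\theta$. Therefore

$$|u-\omega t|\le\frac{|t|(|x|+|t|)}\theta\le\theta x^2+\frac{t^2}{4\theta^3}+\frac{t^2}\theta.$$

Combining these bounds with (4) and $|e^{i\omega t}-1-i\omega t|\le t^2/2$ gives

$$|\varphi(t,x,y)-e^{i\omega t}|\le10\theta(x^2+y^2)+\theta^{-3}t^2.\tag{5}$$

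*(e) The product.* Now let $x,y\in\mathbb R^n$ and put

$$g(t,x,y):=e^{-i\omega t}\prod_{j=1}^n\varphi(t/n,x_j,y_j).$$

By (c), $|g|\le1$. Telescoping the product and using (5),

$$|g(z)-1|\le10\theta(|x|^2+|y|^2)+\frac{t^2}{n\theta^3}\le10n^{-1/4}|z|^2.$$

Since also $|g-1|\le2$ and $n\ge d/3$, we get $|g(z)-1|\le\sqrt{20}\,n^{-1/8}|z|\le6d^{-1/8}|z|$.

The functions $A_0$ and $A_\pm$ are bounded and continuous on $\mathbb R$. Hence they are pointwise limits of uniformly bounded sequences of trigonometric polynomials. After this substitution, each frequency $(\tau,\xi,\eta)$ of $\varphi$ has one of the forms $(0,\xi,0)$, $(\xi,\xi,\pm1)$ or $(-\xi,\xi,\pm2)$. In all three cases, $\tau=\xi\hat\nu(\eta)$. So each frequency of the resulting approximation of $g$ satisfies $\tau=-\omega+\frac1n\sum_j\xi_j\hat\nu(\eta_j)$, that is, $F^1_d=-\omega$. ■

### A.2. Proof of Lemma 8

**Proof** Write $U_p$ for the closed unit ball of a continuous norm $p$, and define

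$$v_N(q,p):=\sup_{\dim E=N}\left(\frac{\operatorname{vol}(U_q\cap E)}{\operatorname{vol}(U_p\cap E)}\right)^{1/N}.$$

These numbers satisfy $v_N(q',p)\le v_N(q',q)\,v_N(q,p)$.

*(a) Choice of $p$.* We first show that the Kolmogorov widths of (B2) satisfy

$$\delta_{N-1}(q,p)\le N\,v_N(q,p).\tag{6}$$

Let $0<\delta<\delta_{N-1}(q,p)$. We can successively pick $x_1,\dots,x_N\in U_q$, each at $p$-distance at least $\delta$ from the span of its predecessors. Use them as a basis of their span $E$. Two points of $U_p\cap E$ whose coordinates agree after the $i$-th differ by at most $2/\delta$ in the $i$-th. So $\operatorname{vol}(U_p\cap E)\le(2/\delta)^N$ by Fubini's theorem. On the other hand, $U_q\cap E$ contains the convex hull of the $\pm x_i$, whose volume is $2^N/N!$. This proves (6).

Suppose that every $p$ admitted a $q$ with $v_N(q,p)=O(N^{-1/32})$. Iterating 64 times would give a $q$ with $v_N(q,p)=O(N^{-2})$. By (6) and (B2), $\mathcal X$ would be nuclear. Hence there is a $p$ such that, for every $q$, $v_N(q,p)>N^{-1/32}$ for infinitely many $N$.

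*(b) Random vectors.* Fix $q$, which we may enlarge so that $q\ge p$. Take such an $N$, put $v:=N^{-1/32}$, and choose $E$ of dimension $N$ with $\operatorname{vol}(U_q\cap E)\ge v^N\operatorname{vol}(U_p\cap E)$. Draw $M:=\lfloor\sqrt N\rfloor$ independent uniform points $a_i$ in $U_q\cap E$. For each unit vector $c\in\mathbb R^M$, (B4) gives

$$\mathbb P\Big(p\big(\textstyle\sum_ic_ia_i\big)\le ve^{-2}\Big)\le e^N(ve^{-2})^Nv^{-N}=e^{-N}.$$

The map $c\mapsto p(\sum_ic_ia_i)$ is $\sqrt M$-Lipschitz. The unit sphere has a net of mesh $v/(2e^2\sqrt M)$ with at most $(1+4e^2\sqrt M/v)^M=e^{o(N)}$ points. For large $N$, a union bound thus yields $a_1,\dots,a_M\in U_q$ with

$$p\Big(\sum_ic_ia_i\Big)\ge\frac v{2e^2}|c|\qquad\text{for all }c\in\mathbb R^M.\tag{7}$$

*(c) Moving into $Z$.* Let $r:=1+\operatorname{codim}Z$, and form $d:=\lfloor M/r\rfloor$ disjoint groups of $r$ of the $a_i$. In each group, some combination whose coefficients have Euclidean norm one lies in $Z$. These combinations $a'_1,\dots,a'_d$ still satisfy (7), and $q(a'_i)\le\sqrt r$. Put $J\mathbf e_i:=\epsilon a'_i/\sqrt r$. Then $q(J\mathbf e_i)\le\epsilon$ and

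$$\epsilon\,p(Jz)\ge\frac{\epsilon^2N^{-1/32}}{2e^2\sqrt r}\,|z|.$$

Since $d^{-1/8}=O(N^{-1/16})$, any sufficiently large admissible $N$ concludes. ■

## Appendix B. Background Material

**(B1) Gagliardo-Nirenberg inequality** (Nirenberg, 1959). For $\phi\in\mathscr C^\infty_c(\mathbb R^n)$, $\|\phi\|_{n/(n-1)}\le\frac12\prod_j\|\partial_j\phi\|_1^{1/n}$. We combine it with $\operatorname{vol}(B_1)^{1/n}\le\sqrt{2\pi e/n}$.

**(B2) Nuclear spaces** (Mityagin, 1961; Pietsch, 1972). The space $\mathcal X$ is nuclear iff its topology is given by Hilbertian norms $p_1\le p_2\le\cdots$ such that each canonical map from the $p_{r+1}$-completion to the $p_r$-completion is Hilbert-Schmidt. A Banach space is nuclear iff it is finite-dimensional. The Kolmogorov width $\delta_N(q,p)$ is the infimum of the $\delta>0$ such that $U_q\subset\delta U_p+E$ for some subspace $E$ of dimension at most $N$. If every continuous norm $p$ admits a continuous norm $q$ with $\delta_N(q,p)=O(1/N)$, then $\mathcal X$ is nuclear.

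**(B3) Selections and measures.** A quotient map between Banach spaces has a continuous, possibly nonlinear, right inverse (Bartle and Graves, 1952). Finite Borel measures on a separable Fréchet space are inner regular with respect to compact sets, and are determined by their Fourier transforms.

**(B4) A density bound.** Let $a_1,\dots,a_M$ be independent and uniform on a convex body $U\subset\mathbb R^N$, and let $|c|=1$. Then the density of $\sum_ic_ia_i$ is at most $e^N/\operatorname{vol}(U)$. Indeed, its entropy $h$ is at least $\log\operatorname{vol}(U)$ by the entropy power inequality (Cover and Thomas, 2006). The density is log-concave (Prékopa, 1973), and such a density is bounded by $e^{N-h}$ (Bobkov and Madiman, 2011).

**(B5) Convergence-determining algebras** (Ethier and Kurtz, 1986, Chap. 3, Thm. 4.5). Let $\mathcal A$ be an algebra of real bounded continuous functions on a complete separable metric space. Suppose that, for each $x$ and $\delta>0$, some $h\in\mathcal A$ satisfies $\inf\{|h(y)-h(x)|:\operatorname{dist}(x,y)\ge\delta\}>0$. If probability measures satisfy $P_n(h)\to P(h)$ for all $h\in\mathcal A$, then $P_n\to P$ weakly.
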